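# On the Realization of Contraction Metrics by Koopman Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi and Manchester showed that a stable Koopman lifting induces a contraction metric, and that a contracting system has some stable lifting. Their converse discards the metric one starts with. We prove a converse that keeps it. Consider a smooth autonomous system with an equilibrium and a $C^r$ contraction metric, and fix a compact set and a decay rate below that of the metric. We construct exact $N$-dimensional linear liftings, with quadratic Lyapunov functions of that rate, whose induced metrics are within $O(N^{-r})$ of the given one on that set. No nonresonance condition is needed. This order is optimal for every such system with at least two states. For scalar systems and $r\ge2$, the critical exponent is $2r$. With an infinite-dimensional lifting, every $C^1$ contraction metric, time-varying or not, is realized exactly at every smaller rate.

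## I. Introduction

Contraction analysis and the Koopman framework both use linear theory to certify nonlinear stability. In the first, the certificate is a Riemannian metric $M$ that shrinks along the flow [2]. In the second, it consists of a mapping $\phi$ that takes solutions to solutions of $\dot z=Az$, and a Lyapunov matrix $P$ for $A$.

Yi and Manchester [1] connected the two. Their Theorem 1 shows that $\Phi^\top P\Phi$, with $\Phi=\partial\phi/\partial x$, is a contraction metric; a related distance appears in [3]. Their Theorem 2 gives a $C^1$ Koopman mapping into $\mathbb R^n$ for an autonomous system that is contracting on a compact set. A discrete-time version is in [4].

This is an equivalence between the *existence* of the two certificates. The metric returned by the converse is a constant metric in new coordinates, and it can certify an arbitrarily worse transient than the original (Section VI). We ask which contraction metrics the Koopman framework can actually produce, and in what dimension.

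Linearizing maps are well understood near a stable equilibrium [5], [7] and on its basin [6], [8], [9], [10], but these results do not prescribe the induced metric. Contraction metrics can be written as Gramians of the variational equation [11], [12]. Such formulas do not by themselves give observables of the state, since a square root of a metric need not be a Jacobian. Low-rank approximation of Koopman Lyapunov operators is studied in [13] for scalar Lyapunov functions, without requiring the factors to span an invariant subspace. To our knowledge, the question above has not been answered, even qualitatively.

Our contributions are as follows. In each, the lifted system may be given any decay rate strictly below that of $M$.

1. For a $C^2$ autonomous system with an equilibrium, every $C^1$ contraction metric is a locally uniform limit of finite-dimensional Koopman metrics (Proposition 1).
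2. If the vector field is $C^\infty$ and $M$ is $C^r$, dimension $N$ suffices for error $O(N^{-r})$ on a given compact set. The observables can have any prescribed finite smoothness (Theorem 1). This is the main result.
3. For every such system with $n\ge2$, this order cannot be improved (Theorem 2). For $n=1$ and $r\ge2$, the critical exponent is $2r$ (Proposition 2).
4. For time-varying systems, the $C^1$ contraction metrics are exactly the $C^1$ metrics induced by Koopman mappings into a damped shift on a Hilbert space (Theorem 3).

The proofs use several known ideas: Nash's decomposition of a metric and his oscillating twists [15], eigenfunctions built from a transversal section [14], Warren's sign counting [17], and Rota's shift model [18]. The observation behind Theorem 1 is that a twist can be made from a Koopman eigenfunction. Raising its frequency then moves eigenvalues parallel to the imaginary axis, which costs neither dimension nor decay rate.

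*Notation.* $|\cdot|$ is the Euclidean or induced norm, $D$ is the derivative in $x$, and $\partial_f$ is the derivative along $f$. For a symmetric matrix field $S$ and a map $\Gamma$, we write $\Gamma^*S=D\Gamma^\top(S\circ\Gamma)D\Gamma$. For scalar $\psi$, we write $d\psi^2=D\psi^\top D\psi$. The positive constants $c,C$ may change between lines. They never depend on $N$, or on the parameters $k$ and $\Lambda$ introduced below.

Section II collects preliminaries. Sections III and IV treat autonomous and time-varying systems. Discussions, examples and conclusions follow in Sections V–VII.

## II. Preliminaries

### A. Contraction Metrics

Consider
$$\dot x=f(x),\qquad x\in\mathcal X\subset\mathbb R^n, \tag{1}$$
with $f\in C^1$, flow $X_t$ and Jacobian $F$. Put $\mathcal LS=\partial_fS+F^\top S+SF$, so that $\frac{d}{dt}X_t^*S=X_t^*\mathcal LS$.

**Assumption 1.** The set $\mathcal X$ is open and connected, solutions stay in it for all $t\ge0$, and $0\in\mathcal X$ is an equilibrium. The field $M\succ0$ is $C^1$ and satisfies $\mathcal LM\preceq-\rho M$ on $\mathcal X$, with $\rho>0$. A rate $\lambda\in(0,\rho/2)$ is fixed.

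This covers contraction on $\mathbb R^n$ with a uniformly bounded metric, where the equilibrium comes from Banach's theorem. It also covers contraction on a connected, compact, forward invariant set, after passing to a thin $M$-neighborhood and lowering $\rho$ slightly.

Assumption 1 gives $X_t^*M\preceq e^{-\rho t}M$. Hence $X_t\to0$ uniformly on compact sets, and every compact set lies in a compact forward invariant one. The eigenvalues of $F(0)$ have real parts at most $-\rho/2$. Define
$$Q=-\mathcal LM-2\lambda M\succ0,\qquad \mathcal G[S]=\int_0^\infty e^{2\lambda s}X_s^*S\,ds .$$
For compact forward invariant $K$,
$$\mathcal G[Q]=M,\qquad \sup_K|\mathcal G[S]|\le C\sup_K|S|. \tag{2}$$
The identity follows by integrating $\frac d{ds}(e^{2\lambda s}X_s^*M)$, and the bound by comparing $S$ with multiples of $M$.

### B. Koopman Certificates

**Definition 1.** A *Koopman certificate* of dimension $N$ and rate $\lambda$ is a triple $(\phi,A,P)$, where $\phi:\mathcal X\to\mathbb R^N$ is an injective $C^1$ immersion and
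$$\Phi f=A\phi,\qquad P\succ0,\qquad A^\top P+PA\prec-2\lambda P .$$
Its *Koopman metric* is $\Phi^\top P\Phi$.

Differentiating $\phi\circ X_t=e^{At}\phi$ gives
$$(\Phi\circ X_t)\,DX_t=e^{At}\Phi. \tag{3}$$
Thus $X_t^*(\Phi^\top P\Phi)\preceq e^{-2\lambda t}\Phi^\top P\Phi$, which is [1, Thm. 1] in integrated form.

### C. Classical Tools

**F1** (Nash [15]; see also [16, §2.4.9]). Let $S$ be a continuous Riemannian metric on an open subset of $\mathbb R^d$. There is an injective $C^1$ map $h$ into $\mathbb R^{2d+1}$ with $Dh^\top Dh=S$.

**F2** (Nash's decomposition). For a compact set $\mathcal C$ of positive definite matrices, there are finitely many vectors $\xi_j$ and smooth functions $\gamma_j>0$ near $\mathcal C$ such that $G=\sum_j\gamma_j(G)\xi_j\xi_j^\top$.

To obtain this form, take a basis of the symmetric matrices consisting of matrices $\xi\xi^\top$. After a congruence, its sum is any given $G_0\succ0$, so coordinates in this basis are positive near $G_0$. A partition of unity gives coefficients $\gamma_j\ge0$ near $\mathcal C$. Apply this to $G-c\sum_j\xi_j\xi_j^\top$ with $c$ small, and add $c$ to each coefficient.

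**F3** (de la Vallée Poussin and Jackson [19]). On $T$-periodic functions there are real convolution operators $V_d$ that preserve constants, take values in the trigonometric polynomials of degree at most $d$, and satisfy
$$\|V_du-u\|_\infty\le C_s(T/d)^s\|u^{(s)}\|_\infty,\qquad s=0,1,2,\dots$$
If only $s\le1$ is required, the kernel can be taken nonnegative.

**F4** (Fejér–Riesz [20]). A strictly positive trigonometric polynomial $q$ of degree at most $d$ equals $|\zeta|^2$, where $\zeta$ has only the harmonics $0,\dots,d$. The normalized outer factor $\zeta$ depends continuously on $q$, by its integral formula in terms of $\log q$.

**F5** (Warren [17]). If $m\ge v$, then $m$ real polynomials of degree at most $d$ in $v$ variables attain at most $(4edm/v)^v$ sign patterns in $\{-1,1\}^m$.

## III. Main Results for Autonomous Systems

Assumption 1 is in force throughout this section.

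### A. Koopman Metrics Are Dense

We first reduce the search for $P$ to the search for an output of the lifted system.

**Lemma 1.** Let $\phi$ be an injective $C^1$ immersion with $\Phi f=A\phi$ and $A+\lambda I$ Hurwitz. Let $H=W\phi$ for a constant matrix $W$. Then $\mathcal G[DH^\top DH]$ is a locally uniform limit of metrics of certificates $(\phi,A,P)$ of rate $\lambda$.

*Proof.* For $\eta>0$, take
$$P=\int_0^\infty e^{2\lambda s}e^{A^\top s}(W^\top W+\eta I)e^{As}ds .$$
Then $P\succ0$ and $A^\top P+PA+2\lambda P=-W^\top W-\eta I$. By (3), $\Phi^\top P\Phi=\mathcal G[DH^\top DH]+O(\eta)$ on compact sets. ∎

**Proposition 1.** If $f\in C^2$, then $M$ is a locally uniform limit of metrics of finite-dimensional certificates of rate $\lambda$.

*Proof.* Since $f\in C^2$ and $F(0)$ is Hurwitz, Hartman's theorem [5] gives a local $C^1$ diffeomorphism $\psi$ with $\psi\circ X_t=e^{F(0)t}\psi$. As in [6] and [1], this relation extends $\psi$ to a diffeomorphism of $\mathcal X$ onto an open set.

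Write $Q=Dh^\top Dh$ by F1, and let $K$ be compact and forward invariant. Approximate $h\circ\psi^{-1}$ in $C^1$ on $\psi(K)$ by a polynomial of some degree $d\ge1$, and drop its constant term. The monomials in $\psi$ of degrees $1,\dots,d$ form a mapping $\phi$ as in Lemma 1. The polynomial gives an output $H$ with $DH^\top DH$ close to $Q$ on $K$. Apply Lemma 1 and (2). ∎

This argument gives no control on the dimension. For that we need different observables.

### B. Observables Adapted to the Flow

For the rest of this section, $f\in C^\infty$. The next lemma is essentially classical [7], [8], [21]. We include a proof that covers resonances.

**Lemma 2.** There is a $C^\infty$ injective immersion $\phi_0:\mathcal X\to\mathbb R^{N_*}$, with $N_*$ finite, such that $\phi_0(0)=0$, $\partial_f\phi_0=A_0\phi_0$, and $A_0+\lambda I$ is Hurwitz.

*Proof.* Choose $b_0>|F(0)|$ and an integer $m\ge1$ with $(m+1)\rho/2>b_0$. The operator $\partial_f$ acts on $m$-jets at $0$ without constant term. It is block triangular by degree, and its eigenvalues are nonempty sums of eigenvalues of $F(0)$.

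Consider its spectral subspace for $\operatorname{Re}\mu>-b_0$. Taking linear parts intertwines $\partial_f$ with an operator whose spectrum lies in that half-plane, so it maps this subspace onto all linear forms. A basis of the subspace therefore gives a polynomial map $\varphi$, with $\varphi(0)=0$ and $D\varphi(0)$ injective, such that
$$\varrho:=\partial_f\varphi-A_0\varphi=O(|x|^{m+1}).$$
The eigenvalues of $A_0$ have real parts in $(-b_0,-\rho/2]$.

On compact sets, $X_t$ and all its derivatives are $O(e^{-\rho t/2})$. This follows by induction from the variational equations, whose forcing terms contain at least two lower derivatives. Hence $\varrho\circ X_t$ and all its derivatives are $O(e^{-(m+1)\rho t/2})$. So
$$\phi_0=\varphi+\int_0^\infty e^{-A_0t}\,\varrho\circ X_t\,dt$$
is smooth, solves $\partial_f\phi_0=A_0\phi_0$, and has $D\phi_0(0)=D\varphi(0)$. It is an injective immersion near $0$. The relation $\phi_0=e^{-A_0t}\phi_0\circ X_t$ extends this to $\mathcal X$. ∎

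Fix integers $r,\ell\ge1$ and a compact set $K\subset\mathcal X$. After a linear change of coordinates, the ball $B=\{|x|\le8\}$ lies in $\mathcal X$ and
$$x^\top f(x)\le-\tfrac\rho4|x|^2\quad\text{on }B. \tag{4}$$
Enlarge $K$ so that it is forward invariant and contains $B$. Let $K'\subset\mathcal X$ be a compact forward invariant neighborhood of $K$, and let $L\ge1$ bound $|F|$ on $K'$.

Choose smooth cutoffs $\chi_k,\theta_k:\mathcal X\to[0,1]$, $k\ge0$, with compact supports in $K'\setminus\{0\}$, such that
$$\sum_{k\ge0}\chi_k^2=1\ \text{ on }K\setminus\{0\},\qquad \theta_k=1\ \text{ on }\operatorname{supp}\chi_k .$$
For $k\ge1$ we take $\chi_k(x)=\chi(e^kx)$ and $\theta_k(x)=\theta(e^kx)$, with fixed $\chi,\theta$ supported in $\{e^{-2}\le|x|\le e^2\}$.

Let $Y=\mathbb R\times\mathbb S^{n-1}\subset\mathbb R^{n+1}$, with its induced metric $g$. By (4), each nonzero orbit crosses the sphere $|x|=e^{-k}$ exactly once, transversally. Thus
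$$\Gamma_k(t,y)=X_t(e^{-k}y)$$
is a diffeomorphism from an open subset of $Y$ onto $\mathcal X\setminus\{0\}$. We call it *chart $k$* and denote its inverse by $(t_k,y_k)$. In this chart the flow is translation in $t$. Compactly supported objects are identified with their pullbacks, extended by zero to $Y$.

**Lemma 3.** There are constants $a,b\ge1$ such that the following hold for all $k\ge0$.

(a) In chart $k$, $\operatorname{supp}\theta_k\subset\{|t|<a\}$. On $\operatorname{supp}\theta_k\cup\{0\le t\le a\}$, the derivatives of $e^k\Gamma_k$ of each order are bounded uniformly in $k$, and $cg\preceq e^{2k}\Gamma_k^*I\preceq Cg$.

(b) On $K\setminus\{0\}$, we have $t_k\ge-b(k+1)$ and $|D(t_k,y_k)|\le e^{C(k+1)}e^{Lt_k}$.

(c) Let $\operatorname{Re}\mu<-\ell L$ and let $w:\mathbb S^{n-1}\to\mathbb C$ be smooth. Then $u=e^{\mu t_k}w(y_k)$, with $u(0)=0$, is $C^\ell$ on $\mathcal X$ and satisfies $\partial_fu=\mu u$.

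*Proof.* (a) For $k=0$ this follows from compactness. For $k\ge1$, the map $e^k\Gamma_k$ is the flow of $e^kf(e^{-k}\cdot)$ started on the unit sphere. These fields satisfy (4) and are bounded in every $C^j(B)$, uniformly in $k$.

(b) Points of $K$ enter the unit ball in bounded time, and enter $\{|x|\le e^{-k}\}$ at most $4k/\rho$ later. This gives the first bound. Now fix $x$ and put $s=t_k(x)$. Near $x$,
$$(t_k,y_k)=(s,0)+(t_k,y_k)\circ X_{-s}.$$
The orbit segment between $x$ and the sphere lies in $K$. So the derivative at $x$ is at most $Ce^ke^{L|s|}$, and $|s|\le s+2b(k+1)$.

(c) Likewise, $u=e^{\mu s}\,u\circ X_{-s}$ near $x$. For $s\ge0$, Gronwall's inequality and induction give $|D^jX_{-s}(x)|\le C_je^{jLs}$. For fixed $k$, it follows that $D^ju(x)=O(e^{(\operatorname{Re}\mu+jL)s})$. Since $s\to\infty$ as $x\to0$, all derivatives of order at most $\ell$ tend to zero there. ∎

We call the functions in (c) *elementary eigenfunctions*.

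Fix $\delta\in(0,1/4]$, let $\Lambda$ be a large parameter, and put $k_*=\lfloor2r\log\Lambda\rfloor$. For $0\le k\le k_*$, define
$$T_k=2a+2b(k+1),\quad \nu_k=\frac{2\pi}{T_k},\quad d_k=\lceil T_k\Lambda e^{-k/(4r)}\rceil,\quad d_k'=\lceil T_k\Lambda^\delta\rceil .$$
Then
$$T_k\le C\log\Lambda,\qquad T_k/d_k\le\Lambda^{-1/2},\qquad d_k'\le d_k,\qquad\sum_{k\le k_*}d_k\le C\Lambda. \tag{5}$$
By Lemma 3(b), there is $p_0>0$, independent of $\Lambda$, such that for $k\le k_*$,
$$t_k\ge-T_k/2,\qquad|D(t_k,y_k)|\le\Lambda^{p_0}e^{Lt_k}\qquad\text{on }K\setminus\{0\}. \tag{6}$$
Set
$$p=2p_0+r+1,\qquad\beta_k=(\ell+2)L+\frac{p\log\Lambda}{T_k}.$$

**Lemma 4.** Let $u_k$ be smooth real functions on $Y$, supported in $\{|t|\le a\}$, whose derivatives of each order $j\ge0$ are bounded uniformly in $k$. For $k\le k_*$ there are real functions
$$\tilde u_k=\sum_{|m|\le d_k'}w_{km}(y)\,e^{(-\beta_k+im\nu_k)t},$$
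with smooth coefficients, such that
$$|\tilde u_k-u_k|+|\nabla_{t,y}(\tilde u_k-u_k)|\le C\Lambda^{-p}e^{-Lt}\qquad\text{for }t\ge-T_k/2 .$$

*Proof.* Drop the index $k$. Let $u^\beta$ be the $T$-periodic extension of $e^{\beta t}u$ from $[-T/2,T/2]$, and put $\tilde u=e^{-\beta t}V_{d'}u^\beta$. For $t\ge-T/2$ and any $s$, F3 gives
$$e^{Lt}|\tilde u-e^{-\beta t}u^\beta|\le C_se^{\beta T}(\beta\Lambda^{-\delta})^s .$$
Since $\beta\le\beta T\le C\log\Lambda$, this is at most $C\Lambda^{-p}$ for a large fixed $s$.

The difference $e^{-\beta t}u^\beta-u$ vanishes on $[-T/2,T/2]$. At $t=t'+mT$, with $|t'|\le T/2$ and $m\ge1$, it equals $e^{-\beta mT}u(t',y)$. After multiplication by $e^{Lt}$, its size is at most $Ce^{(2L-\beta)T}\le C\Lambda^{-p}$.

The map $u\mapsto\tilde u$ commutes with derivatives in $t$ and $y$, so the same bounds hold for first derivatives. ∎

### C. A Quantitative Converse

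**Theorem 1.** Let Assumption 1 hold with $f\in C^\infty$ and $M\in C^r$, where $r\ge1$ is an integer. Let $K\subset\mathcal X$ be compact and let $\ell\ge1$ be an integer. There are $C$ and $N_0$ such that, for every $N\ge N_0$, some Koopman certificate of dimension $N$ and rate $\lambda$ has $\phi\in C^\ell(\mathcal X)$ and
$$(1-CN^{-r})M\preceq\Phi^\top P\Phi\preceq(1+CN^{-r})M\qquad\text{on }K. \tag{7}$$

*Proof.* We use the notation of Section III-B. We shall build an output $H$ from $O(\Lambda)$ observables such that $\mathcal G[DH^\top DH]=M+O(\Lambda^{-r})$ on $K$.

*Step 1: splitting off the equilibrium.* We have $Q\in C^{r-1}$ and
$$|\partial_f^j(Q-Q(0))|\le C|x|\quad\text{on }K',\qquad0\le j\le r-1. \tag{8}$$
For $j=0$, this holds because $M$ and $F$ are $C^1$ and $|\partial_fM|\le C|f|$. For $j\ge1$, the field $\partial_f^{j-1}Q$ is $C^1$, so $|\partial_f^jQ|\le C|f|$.

For a constant $\kappa>0$, put
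$$\bar x=Q(0)^{1/2}x,\qquad\sigma=\kappa|\bar x|^{1/2},\qquad h=\frac{\bar x}{1+\sigma},\qquad R=Q-Dh^\top Dh .$$
The matrix $\partial h/\partial\bar x$ is symmetric. Its tangential eigenvalue is $(1+\sigma)^{-1}$ and its radial eigenvalue is $(1+\sigma/2)(1+\sigma)^{-2}$. Hence $Dh^\top Dh\preceq(1+\sigma)^{-2}Q(0)$.

By (8), we can fix $\kappa$ so large that $Q^{-1}\preceq(1+\sigma)Q(0)^{-1}$ on $K'$. Then $R\succeq\sigma(1+\sigma)^{-2}Q(0)$ there.

Also, $D^j(h-\bar x)=O(|x|^{3/2-j})$ for all $j$. So the $j$th derivatives of $Dh^\top Dh-Q(0)$ are $O(|x|^{1/2-j})$. This family of bounds is preserved by $\partial_f$, because $f(0)=0$. Together with (8), we obtain on $K'\setminus\{0\}$
$$R\succeq c|x|^{1/2}I,\qquad|\mathcal L^jR|\le C|x|^{1/2},\quad0\le j\le r-1. \tag{9}$$

*Step 2: approximating $h$.* Choose $W_0$ with $W_0D\phi_0(0)=Q(0)^{1/2}$, and put $u_k=\chi_k^2(h-W_0\phi_0)$. Since $D^j(h-W_0\phi_0)=O(|x|^{3/2-j})$, we have $|Du_k|\le Ce^{-k/2}$. By Lemma 3(a), Lemma 4 applies to the components of $u_k$ in chart $k$. Define
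$$\tilde h=W_0\phi_0+\sum_{k\le k_*}\tilde u_k .$$
Using (6), we get on $K\setminus\{0\}$
$$|D\tilde h-Dh|\le C(k_*+1)\Lambda^{p_0-p}+C\sum_{k>k_*}e^{-k/2}\le C\Lambda^{-r}. \tag{10}$$

*Step 3: decomposing $R$ into invariant squares.* On $Y$, define
$$G_k=\theta_ke^{5k/2}\Gamma_k^*R+(1-\theta_k)g .$$
By (9) and Lemma 3(a), $cg\preceq G_k\preceq Cg$. The $t$-derivatives of $G_k$ up to order $r-1$ are uniformly bounded, since $\partial_t^j\Gamma_k^*R=\Gamma_k^*\mathcal L^jR$.

Extend $G_k(t,y)$ to an inner product on $\mathbb R^{n+1}$ by declaring $(0,y)$ a unit vector orthogonal to $Y$. The resulting matrices lie in one compact set of positive definite matrices, and equal $I$ for $|t|\ge a$. By F2,
$$G_k=\sum_{j=1}^Jq_{kj}\,d\psi_j^2,\qquad\psi_j(t,y)=\xi_j\cdot(t,y),$$
where $J$ and the $\xi_j$ do not depend on $k$. The functions $q_{kj}$ are continuous, lie in $[c,C]$, and have uniformly bounded $t$-derivatives up to order $r-1$. They equal $\gamma_j(I)$ for $|t|\ge a$.

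Replace each $q_{kj}$ by its $T_k$-periodic extension from $[-T_k/2,T_k/2]$, which obeys the same bounds. In chart $k$ we still have
$$\chi_k^2R=e^{-5k/2}\chi_k^2\sum_jq_{kj}\,d\psi_j^2. \tag{11}$$
Each form $d\psi_j$ is invariant under the flow. Below, a term with index $k$ is always read in chart $k$.

*Step 4: truncating frequencies along the flow.* Put $\tilde q_{kj}=V_{d_k}q_{kj}$, using the nonnegative kernel if $r=1$. By F3 and (5), these functions are uniformly bounded above and away from zero for large $\Lambda$.

Apply F3, with $s=r$, to a periodic primitive of $q_{kj}$ minus its mean in $t$. This gives
$$\tilde q_{kj}-q_{kj}=\partial_tU_{kj},\qquad|U_{kj}|\le C(T_k/d_k)^r\le Ce^{k/4}\Lambda^{-r}.$$
Define
$$E_{kj}=e^{-5k/2}\chi_k^2(\tilde q_{kj}-q_{kj})\,d\psi_j^2,\qquad E=\sum_{k\le k_*}\sum_jE_{kj}.$$
By invariance of $d\psi_j$,
$$\mathcal G[E_{kj}](t,y)=e^{-5k/2}\left(\int_t^\infty e^{2\lambda s}\chi_k^2(s,y)\,\partial_sU_{kj}(s,y)\,ds\right)e^{-2\lambda t}d\psi_j^2 .$$
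This vanishes for $t\ge a$. For $t\le a$, integration by parts bounds the integral by $C\sup|U_{kj}|$, since $\chi_k$ is supported in $\{|t|<a\}$.

Next, $e^{2\lambda t}\Gamma_k^*M$ is nonincreasing in $t$. So Lemma 3(a) gives, for $t\le a$,
$$d\psi_j^2\preceq Ce^{2k}\,\Gamma_k^*M(a,y)\preceq Ce^{2k}e^{2\lambda t}\,\Gamma_k^*M(t,y).$$
It follows that $\pm\mathcal G[E_{kj}]\preceq Ce^{-k/4}\Lambda^{-r}M$. Summing over $k$ and $j$,
$$\sup_K|\mathcal G[E]|\le C\Lambda^{-r}. \tag{12}$$

*Step 5: twisting.* By F4, $\tilde q_{kj}=|\zeta_{kj}|^2$, where $\zeta_{kj}$ has the harmonics $0,\dots,d_k$ and coefficients continuous in $y$. Replace these coefficients by smooth ones so close that $\big||\zeta_{kj}|^2-\tilde q_{kj}\big|\le\Lambda^{-p}$. Let $\tilde\chi_k$ be the approximation of $\chi_k$ from Lemma 4, and put
$$\alpha_{kj}=e^{-5k/4}\tilde\chi_k\zeta_{kj}.$$
In the original coordinates on $K\setminus\{0\}$, Lemma 4 and (6) give
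$$|\tilde\chi_k-\chi_k|\,|D\psi_j|\le C\Lambda^{p_0-p},\qquad\chi_k|D\psi_j|\le C\Lambda^{p_0}.$$
Since $2p_0-p=-r-1$, we obtain
$$|\alpha_{kj}|^2d\psi_j^2=e^{-5k/2}\chi_k^2\,\tilde q_{kj}\,d\psi_j^2+O(\Lambda^{-r-1}). \tag{13}$$

For $\omega>0$, define
$$z_{kj}=\omega^{-1}\alpha_{kj}e^{i\omega\psi_j}.$$
The function $\alpha_{kj}$ is a sum of at most $3d_k+1$ elementary eigenfunctions, whose eigenvalues have real part $-\beta_k$. The same holds for $z_{kj}$, for every $\omega$, because $\psi_j$ is a multiple of $t$ plus a function of $y$. Moreover,
$$Dz_{kj}=e^{i\omega\psi_j}\big(i\alpha_{kj}D\psi_j+\omega^{-1}D\alpha_{kj}\big).$$
Both $\alpha_{kj}D\psi_j$ and $D\alpha_{kj}$ are bounded on $K\setminus\{0\}$, by Lemma 3(b,c). So the metric induced by $(\operatorname{Re}z_{kj},\operatorname{Im}z_{kj})$ converges uniformly there to $|\alpha_{kj}|^2d\psi_j^2$ as $\omega\to\infty$. Fix $\omega$ so that each of these finitely many errors is at most $\Lambda^{-r-1}$.

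*Step 6: assembling the certificate.* Let $H$ consist of $\tilde h$ and the real and imaginary parts of all $z_{kj}$ with $k\le k_*$. By (10), (11) and (13),
$$DH^\top DH=Dh^\top Dh+\sum_{k\le k_*}\chi_k^2R+E+O(\Lambda^{-r})=Q+E+O(\Lambda^{-r}).$$
The last equality uses (9) to bound the terms with $k>k_*$. The estimate holds on $K\setminus\{0\}$, and at $0$ by continuity. By (2) and (12), $\mathcal G[DH^\top DH]=M+O(\Lambda^{-r})$ on $K$.

Let $\phi$ consist of $\phi_0$ and the real and imaginary parts of all elementary eigenfunctions used in $H$. Then $\phi$ is a $C^\ell$ injective immersion, and $H$ is a linear function of $\phi$. We have $\Phi f=A\phi$, where $A$ is block diagonal. Its blocks are $A_0$ and $2\times2$ blocks whose eigenvalues have real parts $-\beta_k<-L\le-\rho/2$. So Lemma 1 applies.

By (5), the dimension is at most $C_1\Lambda$ for a constant $C_1$. Given a large $N$, take $\Lambda=N/C_1$ and pad with zero observables of eigenvalue $-\lambda-1$. Since $M\succeq cI$ on $K$, we obtain (7). ∎

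**Remark 1.** Only the metric is approximated. The lifted dynamics are exact on all of $\mathcal X$ and for all $t\ge0$. With $\ell\ge2$, the mapping also has the $C^2$ regularity assumed in [1, Thm. 1].

**Remark 2.** The exponent in (7) does not depend on $n$, although the constants may. The observables oscillate rapidly. We claim no bound, uniform in $N$, on $|A|$ or on their higher derivatives.

### D. Optimality of the Order

For a continuous symmetric field $S$, define
$$e_N(S)=\inf\,\sup_K|S-\Phi^\top P\Phi| .$$
The infimum is over all $A\in\mathbb R^{N\times N}$, all $\phi\in C^1(\mathcal X;\mathbb R^N)$ with $\Phi f=A\phi$, and all symmetric $P$. No stability or rank condition is imposed. Let $\mathcal B$ be the Banach space of symmetric $C^r$ fields supported in $K$.

**Theorem 2.** Under the hypotheses of Theorem 1, suppose that $n\ge2$ and that $K$ has nonempty interior. For every positive sequence $\eta_N\to0$, a residual set of $\Delta\in\mathcal B$ satisfies
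$$\limsup_{N\to\infty}\frac{e_N(M+\Delta)}{\eta_NN^{-r}}=\infty .$$

For small $\Delta$, the metric $M+\Delta$ satisfies Assumption 1 with the same $\lambda$ and a slightly smaller $\rho$. So $N^{-r}$ cannot be replaced in Theorem 1 by any sequence of smaller order.

*Proof.* We first show that, for every $S$ and $N$, there is $\Delta$ in the unit ball of $\mathcal B$ with
$$e_N(S+s\Delta)\ge csN^{-r}\quad\text{for all }s>0, \tag{14}$$
where $c$ does not depend on $S$.

Fix a small flow box in the interior of $K$ on which $|f|\ge c$, and put $m=64N$. Since $n\ge2$, the box contains a grid
$$x_{kj}=X_{k\tau}(x_{0j}),\qquad1\le k,j\le m,$$
with $\tau$ proportional to $1/m$ and pairwise distances at least $c/m$. For any $(\phi,A,P)$ in the infimum,
$$(f^\top\Phi^\top P\Phi f)(x_{kj})=(Z^kb_j)^\top P(Z^kb_j),\qquad Z=e^{A\tau},\quad b_j=A\phi(x_{0j}).$$
We count the strict sign patterns of the $m^2$ numbers
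$$(Z^kb_j)^\top P(Z^kb_j)-(f^\top Sf)(x_{kj}). \tag{15}$$

Strict signs survive small perturbations, so we may assume that $Z$ has distinct eigenvalues. After a real change of basis, absorbed in $P$ and the $b_j$, it is block diagonal with $\lfloor N/2\rfloor$ blocks of size two and at most one of size one.

Now treat $Z,Z^2,\dots,Z^m$ as independent matrices with this block structure. The numbers (15) become polynomials of degree at most five. The number of variables is at most
$$2Nm+Nm+N^2\le4Nm=m^2/16 .$$
By F5, they attain at most $(320e)^{m^2/16}<2^{m^2}$ strict patterns. Choose a pattern $(\epsilon_{kj})$ that is not attained.

Using disjoint bumps of radius proportional to $1/m$, choose $\Delta$ in the unit ball of $\mathcal B$ with $\Delta(x_{kj})=c\,\epsilon_{kj}m^{-r}I$. For each $(\phi,A,P)$, there is a grid point where $\epsilon_{kj}$ times (15) is nonpositive. At that point,
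$$\epsilon_{kj}\,f^\top(S+s\Delta-\Phi^\top P\Phi)f\ge csm^{-r}|f|^2 .$$
This proves (14).

For each integer $i\ge1$, consider
$$\{\Delta\in\mathcal B:\ e_N(M+\Delta)\le i\,\eta_NN^{-r}\text{ for all }N\ge i\}.$$
This set is closed, because $e_N$ is $1$-Lipschitz in the supremum norm. It has empty interior by (14), since $\eta_N\to0$. Baire's theorem completes the proof. ∎

## IV. Main Result for Time-Varying Systems

By Theorem 2, exact realization in finite dimension is impossible in general. In infinite dimension it is always possible, without compactness, an equilibrium, or time invariance.

Consider $\dot x=f(x,t)$ for $t\ge0$, on an open connected set $\mathcal X\subset\mathbb R^n$. Assume that $f$ and $F=\partial f/\partial x$ are continuous. Assume also that the solution $X(t;x,s)$ starting from $x$ at time $s$ stays in $\mathcal X$ for all $t\ge s$.

On $\mathcal H=L^2([0,\infty);\mathbb R^{2n+3})$, define the damped shift
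$$(S_\lambda(\tau)z)(s)=e^{-\lambda\tau}z(s+\tau).$$
This is a strongly continuous semigroup with $\|S_\lambda(\tau)\|=e^{-\lambda\tau}$. It depends only on $n$ and $\lambda$. We write $^\top$ also for the adjoint.

**Theorem 3.** Let $M(x,t)\succ0$ be $C^1$ and let $\rho>0$. The following are equivalent.

(i) $\partial_tM+\partial_fM+F^\top M+MF\preceq-\rho M$.

(ii) For each $\lambda\in(0,\rho/2)$, there is $\phi:\mathcal X\times[0,\infty)\to\mathcal H$, injective and $C^1$ in $x$, such that $\Phi^\top\Phi=M$ and
$$\phi(X(t+\tau;x,t),t+\tau)=S_\lambda(\tau)\phi(x,t),\qquad\tau\ge0. \tag{16}$$

*Proof.* Let $\delta x$ denote a solution of the variational equation along a trajectory.

Assume (ii). Differentiating (16) in $x$ shows that $e^{2\lambda t}\delta x^\top M\delta x$ is nonincreasing. Differentiate in $t$ and let $\lambda\uparrow\rho/2$ to obtain (i).

Assume (i), and put
$$Q=-(\partial_tM+\partial_fM+F^\top M+MF+2\lambda M)\succ0 .$$
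Extend $Q$ to $t<0$ by $Q(x,0)$, and apply F1 to the metric $Q+dt^2$ on $\mathcal X\times\mathbb R$. This gives an injective $C^1$ map $h(x,t)\in\mathbb R^{2n+3}$ whose $x$-derivative satisfies $Dh^\top Dh=Q$. Fix a solution $x_\circ$ on $[0,\infty)$ and define
$$\phi(x,t)(s)=e^{\lambda s}\big[h(X(t+s;x,t),t+s)-h(x_\circ(t+s),t+s)\big].$$
Identity (16) follows by substitution. This function of $s$ is continuous, and its value at $s=0$ shows that $\phi(\cdot,t)$ is injective.

Let $\Phi(x,t)v$ be the derivative in the direction $v$, taken pointwise in $s$. With $\delta x(t)=v$,
$$\|\Phi(x,t)v\|^2=\int_0^\infty e^{2\lambda s}(\delta x^\top Q\,\delta x)(t+s)\,ds=v^\top M(x,t)v .$$
Indeed, the integrand is minus the derivative of $e^{2\lambda s}(\delta x^\top M\delta x)(t+s)$, and this quantity tends to zero because $2\lambda<\rho$.

Pointwise convergence together with convergence of norms implies convergence in $L^2$. Hence $\Phi(x,t)v$ is continuous in $x$ as an element of $\mathcal H$. Integrating along paths from $x_\circ(t)$ shows that $\phi(x,t)\in\mathcal H$, and that $\phi$ is $C^1$ in $x$ with derivative $\Phi$. ∎

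**Remark 3.** The direct time-varying result [1, Thm. 3] assumes uniform bounds on $\Phi^\top\Phi$, which the converse [1, Thm. 4] does not assert. Here those bounds are exactly the bounds on $M$, at the price of infinite dimension. Under Assumption 1, we can take $h$ independent of $t$ and $x_\circ=0$, so that $\phi$ is independent of $t$.

## V. Discussions

### A. Scalar Systems

The matrix $P$ has of order $N^2$ entries. Theorem 2 shows that they do not improve the exponent when there is a continuum of orbits. For $n=1$ there are only two nonzero orbits, and the exponent doubles.

**Proposition 2.** Let $n=1$, under the hypotheses of Theorem 1.

(a) If $r\ge2$, then for each $s<2r$, Theorem 1 holds with $N^{-s}$ in place of $N^{-r}$.

(b) If $K$ has nonempty interior, the conclusion of Theorem 2 holds with $(N^2\log(N+1))^{-r}$ in place of $N^{-r}$.

*Proof.* (a) We change only the factorization in Step 5. Fix $k,j$ and $y=\pm1$, and write $\tilde q_{kj}=\sum_m\hat q_me^{im\nu_kt}$. Since $r\ge2$, its derivative is uniformly bounded. Parseval's identity and the Cauchy–Schwarz inequality give
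$$w:=\sum_{|m|>d_k'}|\hat q_m|\le CT_k(d_k')^{-1/2}.$$
This tends to zero as $\Lambda\to\infty$, uniformly in $k\le k_*$. With $\vartheta_m=\arg\hat q_m$,
$$\tilde q_{kj}=\Big(\sum_{|m|\le d_k'}\hat q_me^{im\nu_kt}-w\Big)+\sum_{d_k'<m\le d_k}|\hat q_m|\,\big|1+e^{i\vartheta_m}e^{im\nu_kt}\big|^2 .$$
The first term is at least $\tilde q_{kj}-2w>0$ for large $\Lambda$, so F4 applies to it.

For the other terms, let $d=\lceil\sqrt{d_k}\rceil$ and write $m=dm_1-m_2$ with $0\le m_1,m_2\le d$. Then
$$\big|1+e^{i\vartheta_m}e^{im\nu_kt}\big|=\big|e^{im_2\nu_kt}+e^{i\vartheta_m}e^{idm_1\nu_kt}\big| .$$
Thus $\tilde q_{kj}$ is a sum of squared moduli of trigonometric polynomials that together use $O(\sqrt{d_k}+d_k')$ harmonics.

Multiply each by $e^{-5k/4}\tilde\chi_k$ and twist, using one sufficiently large $\omega$ for all of them. For each $(k,j)$ this uses $O(d_k'(\sqrt{d_k}+d_k'))$ eigenvalues. For each eigenvalue, the elementary eigenfunctions form a two-dimensional complex space, and we include a basis in $\phi$. The total dimension, including Step 2, is $O(\Lambda^{1/2+2\delta})$. The error is still $O(\Lambda^{-r})$. Take $\delta$ small.

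(b) In the proof of Theorem 2, use $m$ points on one orbit, and keep $Z^k$ as a power of the block diagonal matrix $Z$. There are now $m$ polynomials of degree at most $2m+3$ in at most $4N^2$ variables. By F5, they miss a sign pattern when $m=\lceil CN^2\log(N+1)\rceil$ with $C$ large. The rest is unchanged. ∎

### B. Fixed Dictionaries

Suppose that $N$ observables are chosen before the target metric, as when a polynomial basis is fixed in advance. The fields $\Phi^\top P\Phi$ then lie in a linear space of dimension at most $N^2$.

If $K$ has nonempty interior, take $N^2+1$ points in it with spacing of order $N^{-2/n}$. A proper affine subspace misses some open orthant. So the bump argument of Theorem 2 gives a worst-case error of at least $cN^{-2r/n}$ over $M+\Delta$, with $\Delta$ in a fixed ball of $\mathcal B$. For $n\ge3$ this exponent is smaller than the one in Theorem 1, whose observables are adapted to the metric.

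## VI. Examples

### A. What Is Lost in Dimension $n$

The system $\dot x=-x-x^3$ is contracting with $M=1$ and $\rho=2$. This metric certifies $|\delta x(t)|\le e^{-t}|\delta x(0)|$.

In any one-dimensional certificate, $\phi(0)=0$, and letting $x\to0$ in $\phi'f/x=A\phi/x$ gives $A=-1$. So $\phi$ is a multiple of $\psi=x/\sqrt{1+x^2}$, and the metric is proportional to $(1+x^2)^{-3}$. On $[-R,R]$, its condition number gives the overshoot constant $(1+R^2)^{3/2}$ instead of $1$.

Now take
$$\phi=(\psi,\psi^2,\dots,\psi^N),\qquad A=-\operatorname{diag}(1,\dots,N),\qquad P=\operatorname{diag}\Big(\frac{j+1}{2j}\Big)_{j=1}^N .$$
This is a certificate of every rate $\lambda<1$, and
$$\Phi^\top P\Phi=(1-\psi^2)^3\sum_{j=1}^N\binom{j+1}2\psi^{2j-2}\longrightarrow1$$
locally uniformly. The additional observables recover the original metric.

### B. The Endpoint Rate Must Be Excluded

Consider $\dot x=-x$ on $\mathbb R^2$, with
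$$M=\operatorname{diag}(1,\,1+m(x_1)),\qquad m(s)=\frac{s^2}{1+s^2}.$$
Then $\mathcal LM\preceq-2M$. Suppose that (16) and $\Phi^\top\Phi=M$ held with $\lambda=1$.

The operator $U=eS_1(1)$ has norm one, and (16) gives $U\Phi(x,0)=\Phi(x/e,1)$. With $Z=(I-U^\top U)^{1/2}$,
$$\|Z\Phi(x,0)v\|^2=\big(m(x_1)-m(x_1/e)\big)v_2^2 .$$
So $Z\phi(x,0)$ does not depend on $x_1$, while the norm of its $x_2$-derivative does. This is a contradiction. Hence $\lambda=\rho/2$ cannot be allowed in Theorem 3.

## VII. Concluding Remarks

The equivalence between the contraction and Koopman approaches extends to the certificates themselves. Up to an arbitrarily small loss of rate, every $C^1$ contraction metric is a Koopman metric in a Hilbert space. For smooth autonomous systems with an equilibrium, a $C^r$ metric is recovered on compact sets to accuracy $O(N^{-r})$ in dimension $N$, and this order is optimal for $n\ge2$. We have not determined the best order under a bound on $|A|$. The corresponding questions for transverse and control contraction metrics are also left open.
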